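# On the step size at which a stochastic optimization algorithm follows its diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We run a noisy gradient algorithm with step $a$ and temperature $\delta\to0$, and the diffusion which it discretizes, on the same Wiener path. The objective is a $C^4$ Morse function in general position on a torus, and both processes start in the basin of a non-global minimum. They reach the well of the global minimum at the same moment, up to $o(1)$ in probability, if and only if $a^2/\delta\to0$. The same condition is necessary and sufficient for their mean distance to vanish uniformly in time. If $a^2/\delta\to\infty$, the rescaled arrival time of the diffusion is asymptotically independent of all the random numbers used by the algorithm. On the threshold we find the joint limit law of the two times, provided that the deepest valley on the way contains one minimum.

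## 1 Introduction

Let $F$ be a smooth function on the torus $T^d$, let $f=\nabla F$, and let $W$ be a $d$-dimensional Wiener process. One may search for the global minimum of $F$ with the Markov chain

$$X^a_{n+1}=X^a_n-af(X^a_n)+\sqrt\delta\,(W_{(n+1)a}-W_{na}),\qquad X^a_0=x, \tag{1}$$

which is the Euler scheme for

$$dX_t=-f(X_t)\,dt+\sqrt\delta\,dW_t,\qquad X_0=x. \tag{2}$$

Veretennikov and Zhizhina (2004) justify (1) by comparing its law with that of (2) over the time $\exp(C_0/\delta)$ which the diffusion needs to find the global minimum. Their comparison requires an exponentially small step, $\delta\ge C|\ln a|^{-1}$. But the two processes are built from the same $W$, so one can also ask about their paths. Does the algorithm find the global minimum *when* the diffusion does?

Gronwall's inequality keeps the paths together for a time of order $|\ln a|$, and so answers this only for doubly exponentially small $a$. Time-uniform bounds with common noise are standard under strong convexity, cf. Durmus and Moulines (2019). Without convexity, Majka *et al.* (2020) change the coupling of the noises, and Fang and Giles (2019) add a spring between the paths. Two solutions of one equation may be synchronized by common noise, see Martinelli and Scoppola (1988), Lemaire *et al.* (2015) and Flandoli *et al.* (2017). We know of no earlier result which determines the relation between $a$ and $\delta$ under which (1) follows (2) across the barriers.

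We show that for Morse functions in general position this relation is $a\ll\sqrt\delta$, and that no other method using only the values $W_{na}$ can do better.

## 2 The idea

The following picture is only a guide to the proof. The diffusion leaves a well when the noise produces a rare push of a particular shape. In suitable units, the strength $\mathcal E$ of a successful push in excess of the required one is a standard exponential variable. The algorithm feels the same push with excess $\mathcal E+L$, where $L$ is nearly Gaussian, with mean and variance of order $a^2/\delta$. For $a^2\ll\delta$ the two processes therefore respond to the same pushes. For $a^2\gg\delta$ the success of a push is decided by the Brownian bridges between the grid points, which the algorithm never sees. This is a form of noise sensitivity in the sense of Benjamini *et al.* (1999). The Gaussian shift of an exponential excess also underlies the limit laws of Hüsler and Reiss (1989).

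To calculate $L$ we reverse time at the saddle, so that the rare ascent becomes a typical descent. The algorithm is reversible only up to a weight, which is the action functional studied by Katsoulakis *et al.* (2014). For the negative results we condition on the grid values, as in Clark and Cameron (1980), and resample the bridges, as in Müller-Gronbach and Yaroslavtseva (2023).

## 3 The setting of the problem

### 3.1 Assumptions

Put $H=\nabla^2F$. A *minimum* means a local minimum, and a *saddle* means a critical point of index one.

**(A₁)** $F\in C^4(T^d)$. Its critical points are nondegenerate and have distinct values.

**(A₂)** For the flow $\dot z=-f(z)$, both branches of the unstable curve of every saddle end at minima.

**(A₃)** The numbers $F(s)-F(m)$, where $s$ is a saddle and $m$ a minimum, are pairwise distinct.

The *well* $B_m$ is the component of $\{F\le F(m)+r\}$ containing the minimum $m$. Here $r>0$ is fixed, smaller than all gaps between critical values, and so small that each $B_m$ lies inside a ball about $m$ on which $H>0$. Let $m_*$ be the global minimum.

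We use the usual hierarchy of cycles, cf. Freidlin and Wentzell (2012). A saddle $s$ is *separating* if its two branches lie in different components of $\{F<F(s)\}$. These components are called *valleys*. Components of sublevel sets are born at minima and merge at separating saddles. So if a valley, or the torus, contains several minima, they are divided between the two valleys of its highest separating saddle. By induction, its separating saddles, regarded as edges joining the ends of their branches, form a tree on its minima.

For a valley $D$ with saddle $s$ and lowest point $m_D$, put

$$q_D=\frac{\lambda}{2\pi}\sqrt{\frac{\det H(m_D)}{|\det H(s)|}}\;e^{-2(F(s)-F(m_D))/\delta},$$

where $-\lambda$ is the negative eigenvalue of $H(s)$. This is the Eyring–Kramers rate.

Let $x$ be attracted by the flow to a minimum $m_0\ne m_*$. Given $m_k\ne m_*$, take the largest valley with lowest point $m_k$, and let $m_{k+1}$ be the end of the outer branch of its saddle. The same induction shows that this *itinerary* reaches $m_*$ without repetitions. By (A₃), exactly one of its valleys, $D_\star$, has the greatest depth $F(s)-F(m_D)$. Put

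$$q=q_{D_\star},\qquad J=\int_{-\infty}^{\infty}|H(z_t)f(z_t)|^2\,dt>0,$$

where $z$ is the trajectory of the flow which descends from the saddle of $D_\star$ into $D_\star$.

### 3.2 Main result

Denote

$$\tau=\inf\{t:X_t\in B_{m_*}\},\qquad \tau^a=a\min\{n:X^a_n\in B_{m_*}\},\qquad \mathcal G_a=\sigma(W_{na},\,n\ge0).$$

The variable $q\tau$ is asymptotically standard exponential. This is classical, cf. Day (1983) and Bovier *et al.* (2004), and is recovered below.

**Theorem 1** *Let (A₁)–(A₃) hold, and let $x$ be attracted to a non-global minimum. Let $0<a\le1$, $\delta\to0$ and $a^2/\delta\to\kappa\in[0,\infty]$.*

*(i) If $\kappa=0$, then $\tau^a-\tau\to0$ in probability, and $\sup_n\mathbf E\,\mathrm{dist}(X^a_n,X_{na})\to0$.*

*(ii) If $\kappa>0$, then no $\mathcal G_a$-measurable $\hat\tau$ satisfies $\hat\tau/\tau\to1$ in probability, and no $\mathcal G_a$-measurable $\hat X_n$ satisfy $\sup_n\mathbf E\,\mathrm{dist}(\hat X_n,X_{na})\to0$.*

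*(iii) If $\kappa=\infty$, then $\mathbf P(q\tau>t\mid\mathcal G_a)\to e^{-t}$ in probability for every $t\ge0$.*

The difference in (i) is not rescaled, although $\tau$ is exponentially large.

**Theorem 2** *Assume in addition that $0<\kappa<\infty$ and that $D_\star$ contains only one minimum. Put*

$$w=e^{\kappa J/3},\qquad \gamma=\sqrt{\kappa J/336},\qquad p=\Phi(\gamma)+w\,\Phi(-15\gamma),$$

*where $\Phi$ is the standard normal distribution function. Then for $t,t'\ge0$,*

$$\mathbf P(q\tau>t,\ q\tau^a>t')\to\exp\big(-t-wt'+p\min(t,t')\big).$$

This is a law of Marshall and Olkin (1967). It gives the diagonal the mass $p/(1+w-p)\in(0,1)$.

## 4 The proof

**1. Notation.** In steps 1–9 we assume $\kappa<\infty$. Put $\varepsilon=\sqrt\delta$, so that $a=O(\varepsilon)$, and $\beta_z=e^{-2F(z)/\delta}$. Interpolate (1) by

$$d\widetilde X_t=-f(\widetilde X_{[t/a]a})\,dt+\varepsilon\,dW_t .$$

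Let $W'$ agree with $W$ on the grid and have new independent Brownian bridges in between. Let $X'$ solve (2) with $W'$. Given $\mathcal G_a$, the processes $X$ and $X'$ are independent and identically distributed.

We write $(\xi,\xi')$ for any of the ordered pairs $(X,\widetilde X)$, $(\widetilde X,X)$, $(X,X')$. Each pair is Markov at grid times, and we allow it arbitrary initial states.

*Epochs* are the multiples of $b=a\lceil b_0/a\rceil$, where the small constant $b_0$ is chosen in step 6. Let $T$ be a multiple of $8b$ of order $\ln^2\varepsilon$. Nothing else about $T$ is used, so it may be replaced by a fixed multiple of itself in any statement. With probability $1-o(1)$, a Wiener process on $[0,T]$ is bounded by $T$ and oscillates by at most $a^{2/5}$ on each grid step.

For the diffusion and for the algorithm, respectively, put

$$\mu(dz)=\varepsilon^{-d}\beta_z\,dz,\qquad \mu(dz)=\varepsilon^{-d}\beta_z\,e^{a|f(z)|^2/2\delta}\,dz .$$

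In both cases $\mu(B_m)\sim\pi^{d/2}(\det H(m))^{-1/2}\beta_m$. The normalized restriction $\nu_m$ of $\mu$ to $B_m$ is within $o(1)$, in total variation, of $N(m,\frac\delta2H(m)^{-1})$.

**2. Relaxation.** One step of the algorithm is $h=-af+\varepsilon\sqrt a\,G$, with $G$ standard normal. It increases $F$ by at most $\langle f,h\rangle+C|h|^2$. Hence, for fixed $\Lambda>0$ and small $\varepsilon$,

$$\exp\Big(2\Lambda F(X^a_n)+\Lambda a\sum_{k<n}|f(X^a_k)|^2-C_\Lambda na\delta\Big)$$

is a supermartingale, and

$$\sup_z\mathbf E_z\exp\Big(\Lambda a\sum_{ka<T}|f(X^a_k)|^2\Big)\le C'_\Lambda. \tag{3}$$

By Girsanov's formula and (3), the relative entropy of the law of $\widetilde X$ with respect to that of $X$ on $[0,T]$ is at most $C(a^2/\delta+aT)\le C$. Therefore path events of probability $o(1)$ for $X$ have probability $o(1)$ for $\widetilde X$, uniformly in the common starting point. We refer to this as *contiguity*.

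**Lemma 1** *Uniformly in $\xi_0$, with probability $1-o(1)$ there is a minimum $m$ such that $|\xi_t-m|\le C\varepsilon T$ on $[T/4,T]$. If $\xi_0\in B_m$, it is this minimum, the path stays within $o(1)$ of $B_m$, and the laws of $\xi_{T/2}$ and $\xi_T$ are within $o(1)$ of $\nu_m$ in total variation.*

*Proof.* If $\xi_0\in B_m$, strong convexity applied to $\xi-\varepsilon W$ gives the pathwise bound

$$|\xi_t-m|\le Ce^{-ct}+C\varepsilon\sup_{t'\le t}|W_{t'}| \tag{4}$$

while the last term is small. It also keeps $\xi$ close to the noiseless trajectory. After time $T/8$ the drift differs from $-H(m)(\xi_t-m)$ by $O(\varepsilon^{7/5})$, with probability $1-o(1)$. Girsanov's formula then compares $\xi$ in total variation with an Ornstein–Uhlenbeck process, which proves the assertions about $\xi_0\in B_m$.

By contiguity, it remains to show that the diffusion gets near a minimum in time $o(T)$. At any other critical point $z_0$, take an eigenvector $e$ of $H$ with negative eigenvalue, and put $Q=F-F(z_0)-K\langle z-z_0,e\rangle^2$. For large $K$, in a small ball about $z_0$ the generator $\mathcal L$ satisfies

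$$\mathcal LQ\le-c(|z-z_0|^2+\delta).$$

For large $K'$ it follows that $\mathcal L\operatorname{arsinh}(Q/K'\delta)\le-c'$. So the mean exit time from the ball is $O(|\ln\varepsilon|)$.

Surround all critical points by such small balls. Itô's formula gives $\mathbf E\int_0^T|f(X_t)|^2dt\le C$. This bounds the mean time outside the concentric balls of half the radius. It also bounds the mean number of crossings of the shells in between, since a crossing takes time at least $c$ with probability close to one. Thus the time to reach a ball about a minimum, truncated at $T$, has mean $O(|\ln\varepsilon|)$. ⋄

**3. Descent from a saddle.** Fix a valley $D$ with saddle $s$. Let $e$ be the unit eigenvector of $H(s)$ for $-\lambda$ pointing out of $D$. Parametrize the unstable curve by

$$\Gamma(0)=s,\qquad\Gamma'(0)=e,\qquad\lambda u\,\Gamma'(u)=-f(\Gamma(u)).$$

Put $m_\pm=\Gamma(\pm\infty)$, so that $m_-\in D$, and $\ell=\lambda^{-1}|\ln\varepsilon|$. Let $J_\pm$ be the integrals of $|Hf|^2dt$ along the two branches. Differentiating $\langle Hf,f\rangle$ along them gives

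$$\int\nabla^3F[f,f,f]\,dt=-2J_\pm. \tag{5}$$

Near $s$, the set $\overline D$ and the rest of $\{F\le F(s)\}$ lie in opposite cones about $e$. Elsewhere they are separated. So we can choose an open set $I\supset\overline D\setminus\{s\}$ such that:

- near $s$ it is the half-space $\langle z-s,e\rangle<0$;
- $\overline I\cap\{F\le F(s)\}=\overline D$;
- $\overline I$ meets no well outside $D$.

Let $\xi_0=s+\varepsilon y$ with $y$ bounded. Let $d\eta=-H(s)\eta\,dt+dW$, $\eta_0=y$. The *amplitude* $A=\lim_{t\to\infty}e^{-\lambda t}\langle\eta_t,e\rangle$ has the law $N(\langle y,e\rangle,1/2\lambda)$. In steps 3 and 5, constants in pathwise estimates may be random, but are bounded in probability.

**Lemma 2** *In probability, $(\xi_t-s)/\varepsilon-\eta_t\to0$ on bounded intervals, and*

$$\sup_{t\le T}|\xi_t-\Gamma(\varepsilon Ae^{\lambda t})|\to0.$$

*With $\pm$ the sign of $A$,*

$$|\xi_t-s|\le C\varepsilon e^{\lambda t}\quad(t\le\ell),\qquad|\xi_t-m_\pm|\le C(e^{-c(t-\ell)}+\varepsilon T)\quad(\ell\le t\le T). \tag{6}$$

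*The probability that $\mathbf 1_I(\xi_t)=\mathbf 1(A<0)$ on all of $[K,T]$ tends to one as $\varepsilon\to0$ and then $K\to\infty$.*

*Proof* (cf. Kifer (1981) and Bakhtin (2008)). The first claim follows from Gronwall's inequality. For the diffusion, $|\eta_t|\le Ce^{\lambda t}$ and

$$|\xi_t-s-\varepsilon\eta_t|\le C\int_0^te^{\lambda(t-t')}|\xi_{t'}-s|^2dt'.$$

By continuation, the left side is at most $C\varepsilon^2e^{2\lambda t}$ for $t\le\ell$. Every limit point of $\xi_{\ell+t}$ is thus a trajectory of the flow equal to $s+Ae^{\lambda t}e+O(e^{2\lambda t})$ as $t\to-\infty$. It is therefore $\Gamma(Ae^{\lambda t})$. Once it has entered a well we use (4). These estimates give all the claims.

For the algorithm, replace $A$ by the path functional $\varepsilon^{-1}e^{-\lambda K}\langle\xi_K-s,e\rangle$, where $K\to\infty$ slowly, and use contiguity. ⋄

We also need the linearized dynamics. Put

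$$U_k=(\mathrm{Id}-aH(\xi_{ka}))\cdots(\mathrm{Id}-aH(\xi_a)),\qquad\chi_k=\max(1,\varepsilon^{-1}e^{-\lambda ka}).$$

The quantity $a^{-1}\ln\|\mathrm{Id}-aH(z)\|$ is at most $\lambda+C|z-s|$, and also at most $-c+C|z-m_\pm|$. By (6),

$$\|U_kU_j^{-1}\|\le C\chi_j/\chi_k\quad(j\le k),\qquad\varepsilon\|U_k\|\le Ce^{-c|ka-\ell|}. \tag{7}$$

For $ka\le\ell$, variation of constants gives $\|U_k-(\mathrm{Id}-aH(s))^k\|\le C\varepsilon e^{2\lambda ka}$. So every limit point of $\varepsilon U_k$, as $ka-\ell\to t$, solves the variational equation along the branch and equals $e^{\lambda t}ee^\top+O(e^{2\lambda t})$ at $-\infty$. Such a solution is unique, because the propagator from $t'$ to $t\le0$ is $O(e^{\lambda(t-t')})$. Hence

$$\varepsilon U_k\to e^{\lambda t}\,\Gamma'(Ae^{\lambda t})\,e^\top=-\frac{f(\Gamma(Ae^{\lambda t}))\,e^\top}{\lambda A}. \tag{8}$$

**4. Time reversal.** Let $Y$ be a copy of $\xi$.

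**Lemma 3** *For every grid time $S\le T$ and bounded path functional $\Psi$,*

$$\int\mu(dz)\,\mathbf E_z\Psi\big((\xi_t)_{t\le S}\big)=\int\mu(dz)\,\mathbf E_z\big[\rho\,\Psi\big((Y_{S-t})_{t\le S}\big)\big], \tag{9}$$

*with a weight $\rho>0$ satisfying $\sup_z\mathbf E_z\rho^2\le C$. If $S=T$ and $Y$ starts as in Lemma 2, then $\rho-w_\pm\to0$ in $L^1$, where $\pm$ is the sign of its amplitude. Here $w_\pm=1$ for the diffusion and $w_\pm=e^{\kappa J_\pm/3}$ for the algorithm.*

*Proof.* The diffusion is reversible, so $\rho=1$. For the algorithm, lift the steps to $R^d$. The Gaussian transition density $P$ satisfies

$$\mu(z')P(z',z)=\mu(z)P(z,z')\,e^{R(z,z')/\delta},$$

$$R(z,z')=\langle z'-z,f(z)+f(z')\rangle-2(F(z')-F(z)).$$

Given the grid values, the path consists of Brownian bridges, which are reversible. So (9) holds with $\rho=\exp\big(\delta^{-1}\sum_{ka<S}R(Y_{ka},Y_{(k+1)a})\big)$.

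Taylor's formula gives $R(z,z+h)=\frac16\nabla^3F[h,h,h]+O(|h|^4)$ and $|R|\le C\min(|h|^2,|h|^3)$. In the notation of step 2,

$$|R|/\delta\le Ca|f|^2+Ca\min(|G|^2,\varepsilon\sqrt a\,|G|^3).$$

The sum of the first terms has bounded exponential moments by (3). The second terms are independent, and any fixed exponential moment of each is $1+O(\varepsilon a^{3/2})$. This bounds $\mathbf E_z\rho^2$.

Finally, $h=-af+O(\varepsilon a^{2/5})$ on all steps with probability $1-o(1)$. Thus

$$\ln\rho=-\frac{a^2}{6\delta}\;a\sum_k\nabla^3F[f,f,f](Y_{ka})+o(1),$$

which tends to $\kappa J_\pm/3$ by Lemma 2 and (5). ⋄

**5. The error at the saddle.** Let $Y$ start as in Lemma 2, with amplitude $A^-$, and put $\xi_t=Y_{-t}$ on $[-T,0]$. This path determines the increments of $W$ through the equation for $\xi$. Let $\xi'$ be driven by them, with new bridges for the pair $(X,X')$, from any point of $B_{m_-}$ at time $-T$.

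**Lemma 4** *On $\{A^-<0\}$ we have $(\xi'_0-\xi_0)/\varepsilon=V+o(1)$ in probability, uniformly in $\xi'_{-T}$. The vector $V$ depends only on $Y|_{[0,T/2]}$ and the new bridges. Jointly with $\eta$, it converges in law to $-Le/(2\lambda A^-)$, where $L$ is normal and independent of $\eta$:*

| $(\xi,\xi')$ | mean of $L$ | variance of $L$ |
|---|---|---|
| $(X,\widetilde X)$ | $\kappa J_-/24$ | $7\kappa J_-/12$ |
| $(\widetilde X,X)$ | $-5\kappa J_-/8$ | $7\kappa J_-/12$ |
| $(X,X')$ | $-\kappa J_-/3$ | $2\kappa J_-/3$ |

*Proof.* In the three cases put, respectively,

$$Z=\xi'-\xi-\tfrac a4f(\xi),\qquad Z=\xi'-\xi+\tfrac a4f(\xi),\qquad Z=\xi'-\xi.$$

Consider one forward step, with time variable $t\in[0,a]$, on which $\xi$ starts at $z$. Evaluate $Z$, $f$, $H$, $v_1=H^2f$ and $v_2=\nabla^3F[f,f]$ at the beginning of the step. Write $\simeq$ for equality up to $O(\Delta)$, where $\Delta=\varepsilon^{12/5}+\varepsilon|Z|+|Z|^2$.

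Let $\omega(t)$ be the reversed increment, over this step, of the Wiener process driving $Y$. Then $\varepsilon\omega=O(\varepsilon^{7/5})$, and the equation for $Y$ gives

$$\xi(t)=z+tf+l(t)Hf+\varepsilon\omega(t)+O(\varepsilon^{12/5}),$$

with $l=t^2/2$ for the diffusion and $l=at$ for the algorithm. For $l_1=O(a)$ and $l_2=O(a^2)$, Taylor's formula gives

$$f(z+Z+l_1f+l_2Hf+\varepsilon\omega)\simeq f+HZ+l_1Hf+l_2v_1+\tfrac12l_1^2v_2+\varepsilon H\omega. \tag{10}$$

The increment of $\xi'-\xi$ over the step is as follows.

- In the first case it is $\int_0^af(\xi(t))\,dt-af(z+Z+\frac a4f)$.
- In the second it is $af-\int_0^af(\xi'(t))\,dt$. One iteration of the equation gives $\xi'(t)\simeq z+Z+(t-\frac a4)f+(\frac{5at}4-\frac{t^2}2)Hf+\varepsilon\omega(t)$.
- In the third it is $\int_0^a(f(\xi)-f(\xi'))\,dt$. The increment of $\varepsilon W$ is $\simeq2tf+t^2Hf+\varepsilon\omega(t)$. So $\xi'-\xi\simeq Z+(at-t^2)Hf+\varepsilon(\omega'-\omega^\circ)$, where $\omega^\circ$ is the bridge of $\omega$ and $\omega'$ is the new bridge.

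Insert (10). The terms $a^2Hf$ cancel in the increment of $Z$. Writing $Z_k$ for the value at time $-ka$, we obtain

$$Z_{k-1}=(\mathrm{Id}-aH(Y_{ka}))Z_k+\varphi_k+O(a\Delta),\qquad\varphi_k=a^3(c_1v_1+c_2v_2)+\varepsilon H\zeta_k, \tag{11}$$

where $\zeta_k$ has the law $N(0,c_3a^3\,\mathrm{Id})$, and

| case | $c_1$ | $c_2$ | $\zeta_k$ | $c_3$ |
|---|---|---|---|---|
| 1 | $1/24$ | $1/96$ | $\int_0^a\omega\,dt-\frac a4\omega(a)$ | $7/48$ |
| 2 | $-5/24$ | $5/96$ | $\frac a4\omega(a)-\int_0^a\omega\,dt$ | $7/48$ |
| 3 | $-1/6$ | $0$ | $\int_0^a(\omega^\circ-\omega')\,dt$ | $1/6$ |

Within the same error, we evaluate the coefficients of $\varphi_k$ at $Y_{(k-1)a}$. The noise terms are then martingale differences in $k$.

On $[-T,-T/2]$ the path $\xi$ is within $C\varepsilon T$ of $m_-$, so $\varepsilon W$ varies by $O(\varepsilon T^2)$. By (4), $Z=O(\varepsilon T^2)$ on $[-3T/4,-T/2]$. There (11) gives $|Z_{k-1}|\le(1-ca)|Z_k|+Ca\varepsilon^{7/5}$. Hence $Z=O(\varepsilon^{7/5})$ at time $-T/2$.

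Solve (11) from this time by variation of constants. The initial value contributes $O(\varepsilon^{7/5})$ throughout, since it is contracted by $e^{-cT}$ before being expanded by at most $C/\varepsilon$.

By Doob's inequality, the partial sums of $\varphi_k$ are $O(\varepsilon^2T)$. By (7) and summation by parts, the $\varphi_k$ contribute $O(\varepsilon^2T^2\chi_j)$ to $Z_j$.

As long as $|Z_k|\le C\varepsilon^{7/5}+\varepsilon^{19/10}\chi_k$, we have $\Delta=O(\varepsilon^{12/5}\chi_k)$, because $\chi_k\le1/\varepsilon$. By (7), the remainders then contribute $O(T\varepsilon^{12/5}\chi_j)$. So this bound on $Z_k$ persists down to $k=0$, and

$$Z_0/\varepsilon=V+o(1),\qquad V=\varepsilon^{-1}\sum_{0<ka\le T/2}U_{k-1}^\top\varphi_k .$$

Also $\xi'_0-\xi_0=Z_0+O(a\varepsilon)$.

By (5), (7) and (8), the drift part of $V$ tends to $-(c_1-2c_2)\kappa J_-\,e/(\lambda A^-)$. The sum of the conditional covariances of its noise terms tends to $c_3\kappa J_-\,ee^\top/(\lambda A^-)^2$.

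The terms with $ka\le\ell/2$ are negligible, while the path up to $\ell/2$ determines $A^-$ up to $o(1)$. Apply the martingale central limit theorem conditionally on this part of the path. It gives the assertion with $L\sim N(2(c_1-2c_2)\kappa J_-,\,4c_3\kappa J_-)$. ⋄

**6. Counting passages.** An epoch $t$ is a *contact* if $\xi$ meets $\partial I$ during $[t,t+b]$. It is an *escape* if

$$\xi_{t-T}\in B_{m_-},\quad\xi_t\in I,\quad\xi\notin I\text{ at all epochs of }(t,t+T],\quad\xi_{t+T}\in B_{m_+}.$$

Call a contact *regular* if the conclusions of Lemma 2 hold for the path read from it both forwards and backwards, with amplitudes $A^+$ and $A^-$. The tolerances in this definition tend to zero, and the bounds on the random constants and on $|\ln|A^\pm||$ tend to infinity, sufficiently slowly.

Let $\alpha_t\in\{0,1\}$ be adapted weights indexed by epochs. Suppose that

$$b\sum_t\mathbf E[\alpha_t;\ \xi_t\in dz]=g(z)\,\mu(dz),\qquad g\le M,$$

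and put $g_m=\int g\,d\nu_m$. We count an event at the epoch $t+T$ with the weight $\alpha_t$. Let $c_s=\frac{\lambda}{2\pi}\pi^{d/2}|\det H(s)|^{-1/2}$.

**Lemma 5** *(a) The expected number of contacts is $O(M\beta_s)$, and that of irregular contacts is $o(M\beta_s)$.*

*(b) We have*

$$\sum_t\mathbf E\,\alpha_t\big(\mathbf 1_I(\xi_{t+T})-\mathbf 1_I(\xi_{t+T+b})\big)=c_s\beta_s\big(w_-g_{m_-}-w_+g_{m_+}+o(M)\big).$$

*(c) The expected number of escapes is $c_s\beta_s(w_-g_{m_-}+o(M))$.*

*(d) Suppose that $\alpha_t=1$ implies $\xi'_t\in B_{m_-}$. Then the expected number of escapes $\theta$ with $\xi'_{\theta+T}\in B_{m_+}$ is*

$$c_s\beta_s\big(w_-g_{m_-}\mathbf E\min(1,e^L)+o(M)\big).$$

*If $\kappa=0$, then $\xi'$ descends with the same amplitude as $\xi$, up to a factor $1+o(1)$, except for an expected number $o(M\beta_s)$ of escapes.*

*Proof.* By (9), each sum has the form

$$b^{-1}\int\mu(dz)\,\mathbf E[\rho\,g(Y_T)\,\Psi], \tag{12}$$

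where the past $Y$ and the future of $\xi$ start independently from $z$.

By the choice of $I$, every $z\in T^d$ satisfies

$$F(z)\ge F(s)+c|z-s|^2\qquad\text{or}\qquad\mathrm{dist}(z,\partial I)\ge c|z-s|.$$

The displacement during one epoch is at most $C(b|z-s|+\varepsilon\sup_{t\le b}|W_t|)$. So in the second case, for small $b_0$, a contact has probability at most $C\exp(-c|z-s|^2/b\delta)$. Also $F(z)\ge F(s)-C|z-s|^2$ everywhere. Thus we can fix $b_0$ so small that, for all valleys,

$$\mu(dz)\,\mathbf P_z(0\text{ is a contact})\le C\beta_s\,\varepsilon^{-d}e^{-c|z-s|^2/\delta}\,dz. \tag{13}$$

With Lemmas 2 and 3 this proves (a). It also allows dominated convergence in (12) after the substitution $z=s+\varepsilon y$.

By Lemmas 2 and 4, $\Psi$ is determined, up to probability $o(1)$, by the future, by $Y|_{[0,T/2]}$ and by the new bridges. By Lemmas 1 and 3 we may therefore replace $\rho\,g(Y_T)$ by $w_\pm g_{m_\pm}$, according to the sign of $A^-$.

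The measure $\mu/\beta_s$ becomes $e^{-\langle H(s)y,y\rangle}dy$. The stable coordinates integrate to $\pi^{(d-1)/2}(\lambda/|\det H(s)|)^{1/2}$. For the unstable coordinate we obtain a $\sigma$-finite measure $\Pi$ on two-sided paths. Under $\Pi$ the value $u_0$ has density $e^{\lambda u^2}$, and the two halves independently solve $du=\lambda u\,dt+dW$. By reversibility, $\Pi$ is shift invariant. The amplitudes have the density

$$\int e^{\lambda u^2}\,\frac\lambda\pi\,e^{-\lambda(A^+-u)^2-\lambda(A^--u)^2}du=\sqrt{\lambda/\pi}\;e^{2\lambda A^+A^-}.$$

A shift by $b$ multiplies $A^\pm$ by $e^{\pm\lambda b}$. So the integral of any $\Pi$-integrable functional equals the integral of the sum of all its shifts over the set $\{1\le|A^-|<e^{\lambda b}\}$. For the signed crossing in (b), this sum is $\mathbf 1(A^-<0)-\mathbf 1(A^+<0)$. For an escape it is $\mathbf 1(A^-<0<A^+)$.

On this set, for either sign of $A^-$, the shift invariant variable $\mathcal E=-2\lambda A^+A^-$ has the density $\frac b2\sqrt{\lambda/\pi}\,e^{-\mathcal E}$. Integration over $\mathcal E>0$ gives (b) and (c).

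In (d), the two limiting linear equations after time zero have the same driving noise. By Lemma 4 the forward amplitude of $\xi'$ is $A^+-L/(2\lambda A^-)$. It is positive exactly when $\mathcal E+L>0$. For standard exponential $\mathcal E$ this has probability $\mathbf E\min(1,e^L)$. If $\kappa=0$, then $L=0$. ⋄

**7. Exit from a valley.** Let $\tau_D$ be the first epoch at which $\xi$ is in a well outside $D$. From now on, time spent in a set means $b$ times the number of epochs there.

Suppose $\xi_0\in B_m$. By Lemma 1 we may wait for time $T$ and discard an event of probability $o(1)$, after which the law of $\xi$ is at most $2\nu_m$. We call this a *prepared start*, and use it whenever we apply Lemma 5. For a pair we prepare both components. By (9), at each epoch of the next interval of length $T$ the $\mu$-density of $\xi$ is at most $C/\beta_m$. By (13), the expected number of contacts in that interval is $O(T\beta_s/\beta_m)$.

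**Lemma 6** *(a) After a prepared start in $D$, the weights $\mathbf 1(t<\tau_D)$ have $g\le C/\beta_s$. From any initial point, $\mathbf E\tau_D\le C/q_D$, and the mean time in a well $B_j\subset D$ before $\tau_D$ is at most $C\beta_j/\beta_s$.*

*The next assertions hold uniformly over initial points in the wells of $D$.*

*(b) With probability $1-o(1)$ there is exactly one escape $\theta<\tau_D+T$. The path lies in $B_{m_-}$ on $[\theta-2T,\theta-T/4]$ and in $B_{m_+}$ on $[\theta+T/4,\theta+2T]$. The first well outside $D$ which it meets, in continuous time or on the grid, is $B_{m_+}$, at the time*

$$\theta+\ell-\lambda^{-1}\ln A^++\mathrm{const}+o(1).$$

*(c) Suppose that $\xi$ is the diffusion, or $\kappa=0$, or $D$ contains one minimum. Then, for stopping epochs $\sigma\le\tau_D$,*

$$\mathbf P(\theta<\sigma+T)=w_-q_D\,\mathbf E\sigma+o(1), \tag{14}$$

*and $q_D\tau_D$ is asymptotically exponential with rate $w_-$.*

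*Proof.* (a) Take a prepared start in $B_m$, and let $\alpha_t=\mathbf 1(t<\sigma)$ with $\sigma\le\tau_D$ bounded. Then $g$ is bounded, and $g_j=0$ for $j\notin D$. Since $\alpha_{t+T}\le\alpha_t$, formula (9) gives

$$g(z)\le CT/\beta_m+\mathbf E_z[\rho\,g(Y_T)].$$

Split according to whether $\rho\le\Lambda$. By Lemmas 1 and 3, the last term is at most $\Lambda(\max_jg_j+o(\|g\|_\infty))+C\|g\|_\infty/\Lambda$. With $\Lambda$ large this gives

$$\|g\|_\infty\le C\big(T/\beta_m+\max_jg_j\big). \tag{15}$$

Apply Lemma 5(b) to a separating saddle $s'$ with ends $m'_\pm$. The sum telescopes, so

$$|w'_-g_{m'_-}-w'_+g_{m'_+}|\le C/\beta_{s'}+o(\|g\|_\infty). \tag{16}$$

For $s'=s$ this reads $g_{m_-}\le C/\beta_s+o(\|g\|_\infty)$. The separating saddles $s'\in D$ connect all minima of $D$, and both $1/\beta_{s'}$ and $T/\beta_m$ are $o(1/\beta_s)$. So (15) and (16) give $\|g\|_\infty\le C/\beta_s$. Monotone convergence removes the bound on $\sigma$.

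Let $\bar N$ be the supremum over initial points of the mean time in $B_j$ before $\tau_D$. It is finite, since the transition densities are bounded below. Lemma 1 and preparation give $\bar N\le2T+C\beta_j/\beta_s+o(\bar N)$, as required.

By Lemma 1, the mean time outside all wells before a stopping epoch $\sigma$ is at most $T+o(\mathbf E\sigma)$. This bounds $\mathbf E\tau_D$ and also gives

$$\mathbf E\sigma=g_{m_D}\,\mu(B_{m_D})+o(1/q_D). \tag{17}$$

(b) Apply Lemma 5(a) with $2T$ in place of $T$. With probability $1-o(1)$, all contacts before $\tau_D+2T$ are regular. They have $A^-<0$, since $B_{m_+}$ is not visited at epochs before $\tau_D$. A regular contact with $A^+<0$ is followed by a return to $B_{m_-}$, and one with $A^+>0$ by a descent to $B_{m_+}$. The path cannot leave $I$ without a contact. This gives an escape with the stated properties. The formula for the hitting time holds because $F$ strictly decreases along the branch.

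Suppose $\theta_1<\theta_2<\tau_D+T$ were two escapes. Then $\theta_1<\theta_2-T<\tau_D\le\theta_1+T$, so $\xi_{\theta_2-T}\notin I$, a contradiction. Thus there is never more than one.

(c) By (b) and Lemma 5(c), the left side of (14) is $c_s\beta_sw_-g_{m_-}+o(1)$. Either $m_-=m_D$, or all weights in (16) equal one. In both cases $g_{m_-}=g_{m_D}+o(1/\beta_s)$. Since $c_s\beta_s/\mu(B_{m_D})\sim q_D$, (17) gives (14).

Take $\sigma=\tau_D\wedge(t/q_D)$, rounded to an epoch. Every limit in law $\Theta$ of $q_D\tau_D$ then satisfies $\mathbf P(\Theta\le t)=w_-\mathbf E(\Theta\wedge t)$, and so is exponential. ⋄

**Lemma 7** *Let $D$ be a valley, or the torus with $\tau_D=\infty$, and let $m$ be its lowest point. Uniformly in epochs $t\ge T$,*

$$\psi(t):=\sup_{z\in B_m}\mathbf P_z(t<\tau_D,\ \xi_t\notin B_m)\to0.$$

*Proof.* Take $\sigma=\tau_D\wedge t$. For an edge $s'$ of the tree in $D$, apply Lemma 5(b) to the valley containing the end farther from $m$. Its set $I'$ does not meet $B_m$. So the telescoping sum has mean at most $\mathbf P(\xi_T\in I')\le CT\beta_{s'}/\beta_m$, and

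$$g_{\rm far}\le Cg_{\rm near}+CT/\beta_m+o(\|g\|_\infty).$$

With (15) and $g_m\le Ct/\beta_m$, this gives $\|g\|_\infty\le Ct/\beta_m$. Thus the mean time outside $B_m$ before $\sigma$ is at most $CT+o(t)$.

By Lemma 1, the probabilities defining $\psi(t')$ for $t'\ge T$ depend on $z$ only through a uniform $o(1)$. The Markov property gives $\psi(t)\le\psi(t')+\psi(t-t')$. Averaging over $t'$, we get $\psi(t)\le CT/t+o(1)$. When $t/T$ is bounded, Lemma 1 applies directly. ⋄

By Lemma 6, each process follows the itinerary with probability $1-o(1)$. Call the time from its arrival at $B_{m_k}$ to its exit from the corresponding valley the $k$-th *stage*. The stage at $m_*$ never ends.

For the diffusion, and for the algorithm with $\kappa=0$, the durations of the other stages have continuous limit laws on scales much larger than $T$. So a deterministic time is unlikely to be within $O(T)$ of the end of a stage. Lemmas 7 and 1 now give, uniformly in $t\ge3T$,

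$$\mathrm{dist}(\xi_t,\ \text{the minimum of the current stage})\to0\quad\text{in probability}. \tag{18}$$

**8. Proof of Theorem 1(i).** Let $\kappa=0$. For a pair, put $\sigma_D=\tau_D\wedge\tau'_D$. Let $N_j$ be the time before $\sigma_D$ during which $\xi\in B_j$ and $\xi'\notin B_j$. We prove two statements for every valley $D$, for both orders of $X$ and $\widetilde X$, uniformly over initial states with both components in wells of $D$.

**(Q)** $\mathbf EN_j=o(\beta_j/\beta_s)$ for every minimum $j\in D$.

**(P)** With probability $1-o(1)$, both processes leave $D$ for $B_{m_+}$, and they reach it at times differing by $o(1)$.

*(Q) implies (P).* The process which exits first has an escape $\theta<\sigma_D+T$, with probability $1-o(1)$. Use Lemma 5 with $M=C/\beta_s$. Part (c), with the weights $\mathbf 1(t<\sigma_D,\ \xi'_t\notin B_{m_-})$, shows by (Q) that such an escape with $\xi'_{\theta-T}\notin B_{m_-}$ has probability $o(1)$. For the remaining escapes, part (d) shows that both processes descend with the same amplitude. This gives (P).

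*Proof of (Q).* We use induction on the number of minima. If there is only one, $N_j$ is at most the time which $\xi'$ spends outside all wells. Its mean is at most $T+o(\mathbf E\sigma_D)$, which suffices.

Otherwise, let $s'$ be the highest separating saddle in $D$, with valleys $D_1\ni m_D$ and $D_2$. Both satisfy (P) and (Q). Put $n_j=\beta_j/\beta_{s'}$, so that $T=o(n_j)$. The *cost* of a time interval is its mean contribution to $N_j$. All intervals are stopped at $\sigma_D$.

A *repair* lasts until both processes are in wells of $D_1$. We claim that it costs $O(n_j)$ from any state. Choose an epoch $t_0$ with $1/q_{D_2}\ll t_0\ll1/q_{D_1}$. By Lemmas 1 and 6, the repair ends within time $t_0$ with probability $1-o(1)$.

Each sojourn of $\xi$ in $D_i$, from a well of $D_i$ until $\tau_{D_i}$, costs $O(n_j)$ by Lemma 6(a). A sojourn in $D_1$ lasts longer than $t_0$ with probability $1-o(1)$. A sojourn in $D_2$ is followed by such a long one with probability $1-o(1)$. So the mean number of sojourns begun within time $t_0$ is bounded. Repeating these trials of length $t_0$ proves the claim.

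After an initial repair, divide time into rounds, each starting with both processes in wells of $D_1$:

1. Run until $\sigma_{D_1}+T$, and check that both are in wells of $D_2$.
2. From there, run until $\sigma_{D_2}+T$, and check that both are in wells of $D_1$.

If a check fails, finish the round with a repair. By (P) for $D_1$ and $D_2$, this has probability $o(1)$. With (Q) for these valleys, a round therefore costs $o(n_j)$.

By Lemma 6(c), a round has conditional mean length at least $c/q_{D_1}$, while $\mathbf E\sigma_D\le C/q_D$. So the mean number of rounds is $O(\beta_{s'}/\beta_s)$. Hence

$$\mathbf EN_j\le O(n_j)+o(n_j)\,\beta_{s'}/\beta_s=o(\beta_j/\beta_s),$$

which is (Q).

Now apply (P) to the successive valleys of the itinerary, restarting each time at $\sigma_D+T$. The last application gives $\tau^a-\tau\to0$. The stages of the two processes agree up to $O(T)$, so (18) gives the uniform bound on the mean distance for $t\ge3T$. For $t\le3T$ both processes stay within $o(1)$ of the flow from $x$, with probability $1-o(1)$. ⋄

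**9. Joint escapes, and proof of Theorem 2.** Consider the pair $(X,X')$, or the pair $(X,\widetilde X)$ under the assumptions of Theorem 2. Let $D=D_\star$.

Choose an epoch $t_0\ll1/q$ which is much larger than $T$ and than the exit scales of all other valleys of the itinerary. By Lemmas 1 and 6, at time $t_0$ both processes are in wells of $D$ with probability $1-o(1)$. Their arrival times at $B_{m_*}$ equal their subsequent exit times from $D$ up to $o(1/q)$. So we may start from $t_0$ and study $\tau_D$ and $\tau'_D$.

Let $\theta,\theta'$ be the two escapes, and let $\sigma=\sigma_D\wedge(t/q)$, rounded to an epoch. We claim that, up to probability $o(1)$,

$$\{\theta,\theta'<\sigma+T\}=\{\theta<\sigma+T,\ \xi'_{\theta-T}\in B_{m_-},\ \xi'_{\theta+T}\in B_{m_+}\}. \tag{19}$$

Suppose the left event occurs. If $\theta'\ge\sigma+T/4$, then $\xi'_\sigma\in B_{m_-}$ by Lemma 6(b), and an escape so soon after $\sigma$ has probability $o(1)$ by Lemma 1. Also $\sigma\le\theta+T/4$. So $\theta'-\theta\le T/2$, and symmetrically $\theta-\theta'\le T/2$. Lemma 6(b) now gives the right event.

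Conversely, the right event gives $\theta'<\theta+T$. This suffices if $\sigma=\sigma_D$, since then $\sigma>\theta\wedge\theta'$. If $\sigma<\sigma_D$, then $\tau_D$ is within $O(T)$ of $t/q$, which has probability $o(1)$. This proves (19).

By (14), (19) and Lemma 5(d),

$$\mathbf P(\theta,\theta'<\sigma+T)\le\mathbf E\min(1,e^L)\;q\,\mathbf E\sigma+o(1). \tag{20}$$

If $D$ contains one minimum, (20) is an equality, since the mean time before $\sigma$ with $\xi'\notin B_{m_-}$ is $o(1/q)$.

For the pair $(X,\widetilde X)$ we have $w_-=w$ and $L\sim N(\kappa J/24,\,7\kappa J/12)$. A Gaussian integral gives $\mathbf E\min(1,e^L)=p$. The first exit may be made by the diffusion alone, by the algorithm alone, or by both. By (14) and (20), the probability that $q\sigma_D\le t$ with a given type of exit is

$$\Lambda\,\mathbf E(q\sigma_D\wedge t)+o(1),\qquad\text{with }\Lambda=1-p,\quad w-p,\quad p\ \text{ respectively}.$$

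So in the limit $q\sigma_D$ is exponential with rate $1+w-p$. The type is independent of it, with probabilities proportional to these three numbers.

After a solitary exit, the other process is in the well of $D$ at time $\sigma_D+T$, with probability $1-o(1)$. By the Markov property and Lemma 6(c), its remaining time is asymptotically an independent exponential variable with its own rate. The limit of $(q\tau,q\tau^a)$ is therefore $(E_1\wedge E_3,\ E_2\wedge E_3)$, where the $E_i$ are independent exponential variables with rates $1-p$, $w-p$, $p$. This is the stated law. ⋄

**10. Proof of Theorem 1(ii), (iii).** First let $0<\kappa<\infty$, and let $\tau'$ be the arrival time of $X'$. For the pair $(X,X')$, Lemma 4 gives

$$p_\kappa:=\mathbf E\min(1,e^L)=2\Phi\big(-\sqrt{\kappa J/6}\,\big)<1 .$$

By (14), (20) and inclusion–exclusion, every limit in law $\Theta$ of $q(\tau\wedge\tau')$ satisfies

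$$(2-p_\kappa)\,\mathbf E(\Theta\wedge t)\le\mathbf P(\Theta\le t)\le2\,\mathbf E(\Theta\wedge t),\qquad t\ge0. \tag{21}$$

In particular $\mathbf E\Theta<1$. Since $q\tau$ is asymptotically standard exponential, $q\tau-q\tau'$ does not tend to zero in probability.

Any $\mathcal G_a$-measurable variable has the same joint law with $X'$ as with $X$. If $\hat\tau/\tau\to1$, then also $\hat\tau/\tau'\to1$, a contradiction. If $\hat X$ as in (ii) existed, then $\sup_n\mathbf E\,\mathrm{dist}(X_{na},X'_{na})\to0$. By (18), the probability that a given $t>0$ lies between $q\tau$ and $q\tau'$ would tend to zero. This gives the same contradiction.

Now let $\kappa=\infty$. For any $\kappa'\in(0,\infty)$, choose integers $k$ so that $a'=a/k$ satisfies $a'^2/\delta\to\kappa'$. Then $\mathcal G_a\subset\mathcal G_{a'}$. The preceding argument, with $X'$ constructed on the finer grid, proves (ii). Moreover,

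$$\mathbf E\,\mathbf P(q\tau>t\mid\mathcal G_a)^2\le\mathbf E\,\mathbf P(q\tau>t\mid\mathcal G_{a'})^2=\mathbf P\big(q(\tau\wedge\tau')>t\big).$$

By (21), the function $\mathbf P(\Theta>t)$ solves $y(t)=1-2\int_0^ty$ with an error of at most $p_{\kappa'}t$. Let $\kappa'\to\infty$, so that $p_{\kappa'}\to0$. Gronwall's inequality gives

$$\limsup\mathbf E\,\mathbf P(q\tau>t\mid\mathcal G_a)^2\le e^{-2t}.$$

The mean of $\mathbf P(q\tau>t\mid\mathcal G_a)$ tends to $e^{-t}$. Its variance therefore tends to zero, which proves (iii). ⋄
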